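\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Beyond Affine Scores: Confidence Queries Make Noisy Linear Classifiers Efficiently Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ranking and selection queries are usually justified by the number of bits they carry, under the assumption that an annotator's score is affine in an embedding. We show that they also have a computational advantage, which appears when this assumption is dropped. Our annotator perceives, once per item, an arbitrary signal plus independent noise of median zero. Only the sign of the signal must agree with a linear classifier. With labels alone, this contains the problem of learning halfspaces under Massart noise, where known hardness results prevent efficient learners from approaching the optimal error. We add exact answers to the question ``Which of these two items can you label more confidently?'' For every item distribution in dimension $d$ with margin $\gamma$, our learner comes within $\eps$ of the optimal error in time $C(\eps)\poly(d,\log(1/\gamma))$. It needs no bound on the rate of label errors and no calibration of confidence. The result holds for a class of noise laws that includes the Gaussian, logistic and Gumbel laws, with $C(\eps)$ depending on the law. For logistic and Gumbel noise, the dependence on $\eps$ is $\exp(O(\eps^{-1/2}))$ in the number of answers and $\exp(O(1/\eps))$ in time. For logistic noise, we prove that statistical query learners that are polynomial in $d$ cannot improve the exponent $\eps^{-1/2}$, even if they see numerical scores.
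\end{abstract}

\section{Introduction}
A label records on which side of a boundary an annotator places an item. It omits how close the decision was. People can often report this in relative terms, and a growing literature asks what a learner gains from comparisons, selections and rankings \cite{KLMZ,Xu,HKLM,source}. Mart\'in-Urcelay, Lee, Bloch and Rozell \cite{source} model the perceived score of an item as an affine function of its embedding plus noise. They show in experiments that selection and ranking queries save interactions, and they propose as future work to ask for the item on which the annotator is most or least confident.

Under an affine score model, labels can already be used efficiently, since logistic regression is convex. The picture changes if the embedding captures the class of an item but not the strength of the impression it makes. The probability of a wrong label then varies arbitrarily from item to item, which is the Massart noise model. Efficient learners reach an error close to the \emph{largest} flip probability \cite{DGT,CKMY}, which can be far above the optimal error. Doing substantially better is superpolynomially hard for statistical query (SQ) learners \cite{DK,NT}, and for all learners under the subexponential hardness of Learning with Errors \cite{DKMR}. This raises the question: \emph{can a simple question about confidence make an intractable learning problem tractable?}

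Earlier positive results give the learner evidence that goes beyond the annotator's noisy impression. Comparisons follow the true linear function, exactly \cite{KLMZ} or up to noise of their own \cite{HKLM}, or they nearly follow an order that separates the true classes \cite{Xu}. In \cite{Berthon}, each label comes with its probability of being correct. We assume none of this. Our annotator forms one noisy score per item and derives every answer from it, as in signal detection theory \cite{GS}. A mislabeled item is therefore on the wrong side in every ranking too, and asking again changes nothing. We make the following contributions in this model.

\begin{itemize}
\item \textbf{Near-optimal error in polynomial time, for every item distribution.} Suppose that the noise is independent of the item, has median zero and satisfies a regularity condition, and that comparisons of confidence are answered exactly. Then excess error $\eps$ is attainable in time $C(\eps)\poly(d,\log(1/\gamma))$, with a polynomial of absolute degree. Flip probabilities may be arbitrarily close to $1/2$. The output is a decision list rather than a halfspace.
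\item \textbf{Explicit rates for logistic and Gumbel noise.} For these two laws, which are the ones used in \cite{source}, the factor depending on $\eps$ is $\exp(O(\eps^{-1/2}))$ for the number of answers and $\exp(O(1/\eps))$ for time. If flip probabilities are bounded away from $1/2$, these factors become polynomial and quasi-polynomial in $1/\eps$, respectively.
\item \textbf{The optimal exponent for SQ learners.} For logistic noise, no SQ learner has complexity $\poly(d)\exp(o(\eps^{-1/2}))$, even with numerical scores. Our method attains the exponent $\eps^{-1/2}$ in that setting. With labels alone, no function of $\eps$ suffices.
\end{itemize}

Section~\ref{sec:method} presents the response model and the algorithm. Section~\ref{sec:results} proves the upper and lower bounds. The Appendix contains the auxiliary lemmas.

\section{Proposed Method}\label{sec:method}
The method has three parts. We turn the rank of an item into two signed weights, one for each class. We fit a classifier to these weights. Finally, because ranks do not reveal the scale of the scores, we search over a short list of possible scales.

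\subsection{Human Response Model}
An item is a pair $(x,f)$, where $x\in\R^d$ is its embedding and $f\in\R$ is a hidden signal. Items are drawn independently from an unknown distribution.

\begin{assumption}\label{as:items}
We have $\|x\|=1$. There are a unit vector $\theta$ and a known $\gamma\in(0,1]$ such that, almost surely,
\[
|\theta^Tx|\ge\gamma,\qquad f\,y^*\ge0,\qquad\text{where } y^*=\sign(\theta^Tx).
\]
\end{assumption}

The size of $f$ is unrestricted, and $f$ need not be a function of $x$. Our bounds depend on $\gamma$ only through $L=1+\ln(1/\gamma)$, so exponentially small margins are allowed. For example, take embeddings with $b$-bit integer coordinates, append a constant coordinate and normalize. By Cramer's rule, every affine classifier on such data can be represented with $L=O(d(b+\log d))$.

\begin{assumption}\label{as:noise}
The annotator assigns to each item the score
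\[
s=f+\delta,
\]
where $\delta$ is drawn once per item, independently of $(x,f)$ and of all other items. It has median zero and a positive, bounded, Lipschitz density $\varphi$. The label is $y=\sign(s)$. Asked which of two items can be labeled more confidently, the annotator names the one with larger $|s|$.
\end{assumption}

Unlike \cite{source}, we do not redraw the noise at each query. If it were redrawn, a majority vote over repeated labels would remove the errors. Define
\[
p_t(f)=\P[f+\delta>t],\qquad \rho(f)=2p_0(f)-1 .
\]
The label is wrong with probability $(1-|\rho(f)|)/2$. Any item-dependent flip probability in $(0,1/2]$ arises from a suitable $f$. The classifier $y^*$ is optimal, and the excess error of a classifier $h$ is
\begin{align}
\mathcal E(h)&=\P[h(x)\ne y]-\P[y^*\ne y]\nonumber\\
&=\E\big[|\rho(f)|\,\one\{h(x)\ne y^*\}\big].\label{eq:excess}
\end{align}
We write $\Delta\ge0$ for a known almost sure lower bound on $|\rho(f)|$. The value $\Delta=0$ is allowed. We also use
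\begin{equation}\label{eq:slope}
|\rho(f)|\ge 2\min_{[-1,1]}\varphi\cdot\min\{|f|,1\}.
\end{equation}
Table~\ref{tab} summarizes what each kind of feedback achieves.

\begin{table*}[t]
\centering
\caption{Reaching Excess Error $\eps$ under Logistic Noise, with Factors $\poly(d,L)$ Omitted}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Feedback} & \textbf{Answers} & \textbf{Time} & \textbf{SQ lower bound}\\
\midrule
Labels only & -- & -- & no function of $\eps$ suffices\\
Labels and confidence comparisons & $\exp(O(\eps^{-1/2}))$ & $\exp(O(\eps^{-1}))$ & see next row\\
Numerical scores on a known scale & $\exp(O(\eps^{-1/2}))$ & $\exp(O(\eps^{-1/2}))$ & $\exp(\Omega(\eps^{-1/2}))$\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Question Selection}
Two labels and one confidence query determine which of two items has the larger score. The same holds if we ask for the more uncertain item, or use the selection or ranking questions of \cite{source} on pairs. Our results apply to each of these interfaces.

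We draw $N$ reference items and sort them by score. For $u\in[0,1]$, let $\hat s(u)$ be the score of the reference item of rank $\max\{1,\lceil uN\rceil\}$. One label and $O(\log N)$ comparisons place a new item in this list, which reveals $\one\{s>\hat s(u)\}$ for all $u$. The numbers $\hat s(u)$ remain unknown. Let $G$ be the distribution function of $s$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $N=O(\tau^{-2})$ ensures, with probability at least $0.99$, that
\begin{equation}\label{eq:dkw}
\sup_{u}|G(\hat s(u))-u|\le\tau .
\end{equation}

\subsection{Algorithm}
\subsubsection{Signed Weights}
For each class $\sigma\in\{\pm1\}$ we want a weight that is large on confident members of that class and slightly \emph{negative} on the other class. A combination of the indicators $\one\{s>t_j\}$ can have such a conditional mean, although no single answer certifies the class of an item.

\begin{definition}\label{def:witness}
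Let $B,R\ge1$. A $(J,B,R)$-\emph{witness} for accuracy $\eps$ consists of thresholds $t_1,\dots,t_J\in[-R,R]$ and coefficients with $\sum_j|c_{\sigma j}|\le B$ for each $\sigma$, such that
\[
A_\sigma(f)=\sum_{j=1}^Jc_{\sigma j}\big(p_{t_j}(f)-p_{t_j}(0)\big)
\]
has the following properties.
\begin{enumerate}
\item If $\sigma f\le0$, then $-2\le A_\sigma(f)\le0$.
\item If $\sigma f\ge0$, then $A_\sigma(f)\ge0$. If also $|\rho(f)|\ge\Delta$, then $|\rho(f)|\le\frac{\eps}{12}(1+A_\sigma(f))$.
\end{enumerate}
\end{definition}

Correcting noise by unbiased weights is a familiar device in deconvolution \cite{SC} and in learning with class-conditional label noise \cite{Natarajan}. Here we do not try to estimate the true label, which is a discontinuous function of $f$. The weights need only have the right signs, and may be huge on the correct side. This one-sided requirement, reminiscent of reliable learning \cite{KT}, is the source of the exponent $\eps^{-1/2}$.

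\subsubsection{Fitting a Classifier}
Algorithm~\ref{alg:fit} receives estimates of $\E[\psi(x)]$ and $\E[W_\sigma\psi(x)]$ for functions $\psi$ of its choice, where $W_{\pm1}\in[-1,1]$ are weights attached to items. It seeks a classifier for which $\E[W_{-h(x)}]$ is small. It classifies one region at a time, as in \cite{DGT}, and rescales the space, in the spirit of \cite{BFKV,DV}. Those learners cannot be used as black boxes, since negative weights do not define a distribution of examples.

Given an accuracy $\xi\in(0,1/2)$, set
\[
\lambda=\tfrac1{20d},\quad m=\tfrac1{100d^2},\quad T=\big\lceil(\tfrac{32}{\xi m})^2\big\rceil,\quad N_0=\big\lceil\tfrac8{\xi m}\big\rceil .
\]
Let $\E_U$ denote expectation conditional on $x\in U$. For an invertible matrix $H$ and a vector $w$, put $z=Hx/\|Hx\|$ and $\sigma_w=\sign(w^Tz)$, with $\sign(0)=1$. Define
\begin{gather*}
\ell_w=W_{-\sigma_w},\qquad g(w)=\E_U[\ell_w\sigma_wz],\\
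K_e=\{w:\|w\|\le1,\ e^Tw\ge1/(2\sqrt d)\}.
\end{gather*}

\begin{algorithm}[t]
\caption{Fit}\label{alg:fit}
\begin{algorithmic}[1]
\State $U\gets$ the unit sphere
\While{the estimate of $\P[x\in U]$ exceeds $\xi$}
\State $H\gets I$
\For{$i=0,\dots,\lceil4L\rceil$}
\State Estimate $M=\E_U[zz^T]$ by a symmetric $\widehat M$ and compute an orthonormal eigenbasis of $\widehat M$
\State For each basis vector with eigenvalue $\ge\lambda$, and for its negative, call it $e$ and take $T$ steps $w\gets\operatorname{proj}_{K_e}(w-\widehat g(w)/\sqrt T)$ from $w=e$; record every pair $(H,w)$ visited
\State $H\gets(I+\Pi)H$, where $\Pi$ projects onto the eigenvectors with eigenvalue $<\lambda$
\EndFor
\State Find a recorded pair and $t\in\{1/N_0,\dots,1\}$ for which the estimate of $\E_U[(\ell_w-\xi)\one\{|w^Tz|\ge t\}]$ is at most $-3\xi m/8$\label{line:test}
\State Set $h=\sigma_w$ on $U\cap\{|w^Tz|\ge t\}$ and remove this set from $U$
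\EndWhile
\State Set $h=1$ on $U$ and return $h$
\end{algorithmic}
\end{algorithm}

The routine aborts if line~\ref{line:test} finds nothing, or if it needs more than $16/(\xi^2m)$ passes. It therefore uses $\poly(d,L,1/\xi)$ estimates and arithmetic operations on every input. Approximate diagonalization suffices, because it only perturbs $\widehat M$.

\subsubsection{Search over Calibrations}
A witness refers to numerical thresholds, while the learner sees ranks. The sign conditions must hold up to an error that is inverse polynomial in $d$. Guessing all $J$ thresholds to this precision would take time $d^{\Omega(J)}$. We avoid this in two ways. Adding the plain label to each weight creates enough slack to absorb coarse errors in the thresholds. Also, the ranks of the thresholds lie on a short geometric grid once a single base rank is known. Only three scalars then need a fine search.

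Algorithm~\ref{alg:main} takes parameters $J,B,\zeta,\kappa,\tau$, chosen in the proof of Theorem~\ref{thm:upper}. Put $B'=2B+3$ and
\[
\mathcal G=\{0\}\cup\big(\{\tau(1+\kappa/2)^i:i\ge0\}\cap[0,1]\big).
\]
A \emph{candidate} consists of the following data.
\begin{itemize}
\item A base $u_0\in\tau\mathbb Z\cap[0,1]$ and offsets $o_1,\dots,o_J\in\mathcal G$. They define $u_j=\min\{1,u_0+o_j\}$.
\item Coefficients $\tilde c_{\sigma j}\in\zeta\mathbb Z$ with $\sum_j|\tilde c_{\sigma j}|\le B+1$.
\item Two constants $b_\sigma\in\tau\mathbb Z$ with $|b_\sigma|\le B+1$.
\end{itemize}
It gives each item the observable weights
\begin{equation}\label{eq:obs}
a_\sigma=\sigma y+\sum_{j=1}^J\tilde c_{\sigma j}\one\{s>\hat s(u_j)\}-b_\sigma,\qquad |a_\sigma|\le B'.
\end{equation}

\begin{algorithm}[t]
\caption{Learning from Confidence Queries}\label{alg:main}
\begin{algorithmic}[1]
\State Sort $N=O(\tau^{-2})$ reference items
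\State Let $Q$ bound the number of estimates used by Fit with $\xi=1/(3B')$; draw $Q$ batches of $O(\tau^{-2}\log Q)$ items, and label and place each item
\For{each candidate}
\State Run Fit, computing its $i$th estimate as an average over batch $i$, with $a_\sigma/B'$ in place of $W_\sigma$
\EndFor
\State Among the resulting classifiers, return one with the fewest label errors on a fresh validation sample
\end{algorithmic}
\end{algorithm}

All candidates share the same answers, so the search costs computation but almost no annotation.

\section{Results}\label{sec:results}
\subsection{Complexity Upper Bounds}
Call $\varphi$ \emph{regular} if its Fourier transform has no real zero and, for every $D>0$ and $r>1$, there is $c>0$ such that
\begin{equation}\label{eq:tail}
\varphi(v+v')\ge c\,\varphi(v)^r\qquad(v\in\R,\ 0\le v'\le D).
\end{equation}
The Gaussian, Laplace, Student, logistic and Gumbel-Max laws are regular. Our main theorem follows.

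\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:items} and~\ref{as:noise} hold and let $0<\eps<1/2$. In each of the following cases, Algorithm~\ref{alg:main} with suitable parameters returns $h$ with $\mathcal E(h)\le\eps$, with probability at least $0.9$. The polynomials have absolute degree, and time counts arithmetic operations.
\begin{enumerate}
\item[(a)] If $\varphi$ is regular, the number of answers and the time are at most $C(\varphi,\eps)\poly(d,L)$.
\item[(b)] If the noise is logistic or Gumbel, with median zero and any scale, put
\[
n=\Big\lceil\min\Big\{\frac8{\sqrt\eps},\ \frac{2\ln(24/\eps)}{\sqrt\Delta}\Big\}\Big\rceil .
\]
The number of answers is at most $e^{O(n)}\poly(d,L)$ and the time is at most $e^{O(n^2)}\poly(d,L)$.
\end{enumerate}
In case (b), if the noise law is known and the scores $s$ are observed, a single run of Fit achieves the same error in time $e^{O(n)}\poly(d,L)$.
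\end{theorem}

\begin{proof}
Rescaling $f$ and $\delta$ together changes no answer, so in (b) we take unit scale. Gumbel-Min noise reduces to Gumbel-Max noise by negating scores, labels and the output.

Take a $(J,B,R)$-witness from Lemma~\ref{lem:general} in case (a) and from Lemma~\ref{lem:explicit} in case (b). Set $\xi=1/(3B')$ and $\tau=\tau_0/4$, where $\tau_0=c_0\xi^2/d^3$ is the tolerance in Lemma~\ref{lem:fit}. Set $\zeta=c_\varphi/(J+B)$, with $c_\varphi\le1$ a small constant depending on $\varphi$. Take $\kappa$ from Lemma~\ref{lem:grid}.

\emph{A good candidate.} Lemma~\ref{lem:grid} gives a base, offsets and thresholds $\tilde t_j\in[t_j,t_j+\zeta]$ with
\begin{equation}\label{eq:quant}
|u_j-G(\tilde t_j)|\le3\tau .
\end{equation}
Round each $c_{\sigma j}$ to $\tilde c_{\sigma j}\in\zeta\mathbb Z$ with error at most $\zeta$. Choose $b_\sigma$ within $\tau$ of $\sum_j\tilde c_{\sigma j}p_{\tilde t_j}(0)$. This candidate does not depend on the samples. Define
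\[
\widetilde A_\sigma(f)=\sum_j\tilde c_{\sigma j}\big(p_{\tilde t_j}(f)-p_{\tilde t_j}(0)\big).
\]
The difference $D_\sigma=\widetilde A_\sigma-A_\sigma$ vanishes at $0$. Since $p_t'(f)=\varphi(t-f)$,
\begin{align*}
\|D_\sigma\|_\infty&\le\zeta\,(J+2B\|\varphi\|_\infty),\\
\|D_\sigma'\|_\infty&\le\zeta\,(J\|\varphi\|_\infty+B\operatorname{Lip}\varphi).
\end{align*}
By \eqref{eq:slope}, a small enough $c_\varphi$ gives $|D_\sigma|\le|\rho|$ everywhere. Thus $\bar A_\sigma=\widetilde A_\sigma+\sigma\rho$ satisfies
\begin{equation}\label{eq:signs}
\begin{aligned}
-4\le\bar A_\sigma(f)&\le0&&\text{if }\sigma f\le0,\\
\bar A_\sigma(f)\ge A_\sigma(f)&\ge0&&\text{if }\sigma f\ge0 .
\end{aligned}
\end{equation}
Also $|\bar A_\sigma|\le B'$. So $W_\sigma=\bar A_\sigma(f)/B'$ meets the hypotheses of Lemma~\ref{lem:fit}.

\emph{Its estimates are accurate.} Condition on reference items that satisfy \eqref{eq:dkw}. By \eqref{eq:quant}, the indicators $\one\{s>\hat s(u_j)\}$ and $\one\{s>\tilde t_j\}$ differ with probability at most $4\tau$. Comparing \eqref{eq:obs} with $\bar A_\sigma$, for every $|\psi|\le1$ we get
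\[
\big|\E[a_\sigma\psi(x)]-\E[\bar A_\sigma(f)\psi(x)]\big|\le4\tau(B+1)+\tau\le3\tau B' .
\]
The $i$th request of the run is independent of batch $i$. By Hoeffding's inequality, all $Q$ averages are within $\tau$ of their means with probability at least $0.99$. Every estimate then has error at most $4\tau=\tau_0$.

\emph{Its output is accurate.} Lemma~\ref{lem:fit} gives $\E[\bar A_{-h(x)}(f)]\le3\xi B'=1$. By \eqref{eq:signs}, the correctly classified items contribute at least $-4$ to this expectation. Hence
\[
\E\big[A_{y^*}(f)\one\{h(x)\ne y^*\}\big]\le5 .
\]
Property 2 of the witness and \eqref{eq:excess} now give $\mathcal E(h)\le\frac\eps{12}(1+5)=\eps/2$. Let $Z$ be the number of candidates. With $O(\eps^{-2}\log Z)$ validation labels, the selected classifier loses at most a further $\eps/2$, with probability at least $0.99$.

\emph{Cost.} Sorting and placing items takes $\poly(d,L,B)$ answers. Each run takes time $\poly(d,L,B,J)$. Counting bases, offsets, coefficients and constants,
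\[
Z\le O\Big(\frac1\tau\Big)\,O\Big(\frac{\ln(1/\tau)}{\kappa}\Big)^{J}O\Big(\frac B\zeta\Big)^{2J}O\Big(\frac B\tau\Big)^{2},
\]
and $(\ln(1/\tau))^J\le J!/\tau$. In case (a), the numbers $J,B,R,\zeta$ depend only on $\varphi$ and $\eps$, and $\kappa^{-J}=O_{\varphi,\eps}(1/\tau)$. So $Z=O_{\varphi,\eps}(\tau^{-5})=O_{\varphi,\eps}(d^{15})$. In case (b), $J\le2n$, and each of $B$, $1/\zeta$, $1/\kappa$, $1/\eps$ is at most $e^{O(n)}$. So $Z\le d^{12}e^{O(n^2)}$. This proves both bounds.

If scores are observed, use $a_\sigma=\sum_jc_{\sigma j}(\one\{s>t_j\}-p_{t_j}(0))$. Its conditional mean is exactly $A_\sigma(f)$, and one run suffices.
\end{proof}

The learner is never told the item distribution or the map from ranks to scores. Given its five parameters, Algorithm~\ref{alg:main} does not use the noise law either. When $\Delta$ is a positive constant, which is the usual Massart condition, part (b) uses $\poly(d,L,1/\eps)$ answers and time $\poly(d,L)(1/\eps)^{O(\log(1/\eps))}$. By \eqref{eq:excess}, its output then disagrees with the true classifier with probability at most $\eps/\Delta$.

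\subsection{Complexity Lower Bounds}
Polynomially many labels suffice if computation is free, by empirical risk minimization. The obstacle is computational, and we study it in the SQ model \cite{Kearns}. An SQ learner with \emph{budget} $\Lambda$ adaptively requests at most $\Lambda$ expectations of $[-1,1]$-valued functions of an example. Each is returned with an arbitrary error of at most $1/\Lambda$. The single run at the end of Theorem~\ref{thm:upper} is an SQ learner for $(x,s)$ with budget $\poly(d,L)\exp(O(\eps^{-1/2}))$.

In the hard instances, $x$ is uniform on $\{\pm1\}^d$, and $y^*=-1$ exactly when $x_i=1$ for all $i$ in a hidden set $S$. After appending a constant coordinate and normalizing, Assumption~\ref{as:items} holds with $L=O(\log d)$.

\begin{theorem}\label{thm:lower}
Let the noise be standard logistic, and fix $C\ge1$.
\begin{enumerate}
\item[(a)] There is $\eps>0$ such that, for all large $d$, no SQ learner for $(x,y)$ with budget $d^C$ attains excess error $\eps$ with probability $2/3$ on all such instances. This holds even with $\Delta=1/4$.
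\item[(b)] There is $c>0$ such that, for all small $\eps$ and $d=\lceil e^{c/\sqrt\eps}\rceil$, no SQ learner for $(x,s)$ with budget $d^Ce^{c/\sqrt\eps}$ attains excess error $\eps$ with probability $2/3$ on all such instances.
\end{enumerate}
\end{theorem}

Part (a) is a weak form of known lower bounds \cite{CKMY,DK,NT}. We include its short proof so that the separation is established within one model. Part (b) is new. It combines the Fourier method for SQ bounds \cite{BFJKMR} with moment matching by Chebyshev extrapolation, as used in \cite{WY}.

\begin{proof}
Fix an integer $k\ge3C+4$ and let $|S|=r=4k$. Put $\beta=2^{-r}\sum_{j\le k}\binom rj\le e^{-r/8}<1/5$, and define
\[
\Gamma_S(x)=\frac{2^{-r}}{1-\beta}\sum_{V\subseteq S,\ |V|>k}\ \prod_{i\in V}x_i .
\]
Where $y^*=-1$ we have $\Gamma_S=1$. Elsewhere the sum over all $V\subseteq S$ vanishes, so $|\Gamma_S|\le\beta/(1-\beta)\le1/4$.

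The $L^2$ norm of $\Gamma_S$ is at most one, and a uniformly random $S$ contains a given $V$ with probability at most $(r/d)^{|V|}$. By Cauchy--Schwarz and Parseval, every $F$ on the cube with $|F|\le4$ satisfies
\begin{equation}\label{eq:parseval}
\E_S\big(\E_x[\Gamma_SF]\big)^2\le16(r/d)^{k+1}.
\end{equation}

In both parts the budget satisfies $\Lambda\le d^{C+1}$. We will construct laws $P_S$ and a reference law $P_0$ with two properties.
\begin{enumerate}
\item[(i)] For each query $\psi$ there is $F$, independent of $S$, with $|F|\le4$ and $|P_S\psi-P_0\psi-\E_x[\Gamma_SF]|\le1/(2\Lambda)$.
\item[(ii)] Under $P_S$, $\mathcal E(h)\le\eps$ implies $\P[h\ne y^*]<2^{-r-1}$.
\end{enumerate}
These properties imply the theorem. Fix the learner's random seed and answer every query according to $P_0$. This fixes the queries and the output. By (i), \eqref{eq:parseval} and Markov's inequality, all answers are valid for $P_S$, except for a fraction $64\Lambda^3(r/d)^{k+1}=o(1)$ of the sets $S$. Distinct sets define classifiers that disagree with probability at least $2^{-r}$. By (ii), the output succeeds for at most one $S$. Averaging over the seed, the success probability is $o(1)$ for some $S$.

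\emph{Part (a).} Choose $f=f(x)$ so that $\P[y=-1\mid x]=\frac14+\frac12\Gamma_S(x)$. This probability is $3/4$ where $y^*=-1$ and lies in $[1/8,3/8]$ elsewhere. So $fy^*>0$ and $|\rho(f)|\ge1/4$. Under $P_0$, let $y=-1$ with probability $1/4$, independently of $x$. Then (i) holds with $F(x)=(\psi(x,-1)-\psi(x,1))/2$, and (ii) holds with $\eps=2^{-r-4}$.

\emph{Part (b).} Let $\eta=2^{r+3}\eps$ and $q=\lfloor(32\eta)^{-1/2}\rfloor$. For small $\eps$ we have $q\ge c_1/\sqrt\eps$, with $c_1>0$ depending on $C$. Let $f_0,\dots,f_q$ be the extreme points of the Chebyshev polynomial $T_q$, transported to $[\eta,\eta+1/4]$. Let $\nu$ be the signed measure on these nodes given by Lagrange extrapolation to $-\eta$. Thus
\[
\int f^j\,d\nu=(-\eta)^j\qquad(0\le j\le q).
\]
The masses of $\nu$ alternate in sign, so their absolute sum is
\[
\|\nu\|=T_q(1+16\eta)\le e^{q\sqrt{32\eta}}<3 .
\]

Put $\mu=|\nu|/\|\nu\|$. Under $P_S$, set $f=-\eta$ where $y^*=-1$. Elsewhere draw $f$ from
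\[
(1-\Gamma_S(x))\,\mu+\Gamma_S(x)\,\nu .
\]
This is a probability measure on positive numbers, because $|\Gamma_S|\le1/4$ and $\|\nu\|<3$. Since $|\rho(f)|\ge\tanh(\eta/2)\ge\eta/3$, property (ii) holds.

The density $\varphi(v)=1/(4\cosh^2(v/2))$ satisfies $|\varphi(v+v')|\le2e^{\pi/2}\varphi(v)\le10\varphi(v)$ for real $v$ and complex $|v'|\le\pi/2$. Cauchy's estimate gives $\|\varphi^{(j)}\|_1\le10\,j!\,(2/\pi)^j$. The point $-\eta$ and all nodes lie in $[-1/2,1/2]$. Expanding $\varphi(\cdot-f)$ in powers of $f$ and using the matched moments,
\[
\|\varphi(\cdot+\eta)-\nu*\varphi\|_1\le40\sum_{j>q}\pi^{-j}\le20\pi^{-q}.
\]
So, for every $x$, the conditional density of $s$ is within $20\pi^{-q}$ in $L^1$ of $\mu*\varphi+\Gamma_S(x)(\nu-\mu)*\varphi$.

Under $P_0$, let $s$ have density $\mu*\varphi$, independently of $x$. Take
\[
F(x)=\int\psi(x,s)\,\big((\nu-\mu)*\varphi\big)(s)\,ds,
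\]
so that $|F|\le4$. With $c=c_1/(2C+2)$, we have $20\pi^{-q}\le1/(2\Lambda)$ for small $\eps$. This proves (i).
\end{proof}

Part (a) excludes every SQ budget of the form $C(\eps)\poly(d,L)$ for labels, whereas Theorem~\ref{thm:upper} gives a running time of this form with one extra type of question. Part (b) excludes the budget $\poly(d,L)\exp(o(\eps^{-1/2}))$ even for numerical scores, which determine the answers to all ranking and selection queries.

Some assumption linking confidence to correctness is needed. In the instances of part (a), let $s$ be the label times an independent exponential variable, and let $f$ be the conditional median of $s$ given $x$. Then $fy^*>0$ and the noise has conditional median zero. Yet scores can be simulated from labels, so the lower bound of part (a) applies to them. Independence in Assumption~\ref{as:noise} therefore cannot be weakened to a conditional median of zero.

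\section{Conclusion and Future Work}
We have shown that relative confidence changes the computational complexity of learning a linear classifier. With additive noise of a fixed regular law, pairwise questions yield near-optimal error in time polynomial in the dimension and the logarithm of the inverse margin, for every item distribution. Scores need not be affine in the embedding. For logistic noise we also identified the optimal dependence on accuracy for SQ learners with numerical scores.

We have not shown that the search over calibrations is necessary, so the best time exponent for purely ordinal answers lies between $\eps^{-1/2}$, for SQ learners, and $\eps^{-1}$. Our polynomials are large, and the algorithm has not been tested with annotators. Proper learning, noisy comparisons, item-dependent noise scales and the optimal exponent for Gaussian noise remain open.

\appendices
\section{Auxiliary Lemmas and Proofs}

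\begin{lemma}\label{lem:explicit}
For logistic or Gumbel-Max noise of unit scale and median zero, and $n$ as in Theorem~\ref{thm:upper}, there is a witness for accuracy $\eps$ with $J\le2n$, $B=e^{O(n)}$ and $R=3+\ln n$.
\end{lemma}

\begin{proof}
We construct functions of the required form that have property 1 and satisfy
\begin{equation}\label{eq:cosh}
1+A_\sigma(f)\ge\cosh\big(\tfrac23n\sqrt{|\rho(f)|}\big)\qquad(\sigma f\ge0).
\end{equation}
This implies property 2. Indeed, the right side is at least $\frac29n^2|\rho(f)|$, which is at least $12|\rho(f)|/\eps$ when $n\ge8/\sqrt\eps$. If $|\rho(f)|\ge\Delta$, it is also at least $\frac12\exp(\frac23n\sqrt\Delta)$, which is at least $12/\eps$ when $n\ge2\ln(24/\eps)/\sqrt\Delta$.

\emph{Gumbel noise.} Here $\P[\delta\le v]=2^{-e^{-v}}$. Put $X=1-p_0(f)=2^{-e^f}$. Then $\rho=1-2X$ and
\[
X^j=1-p_{-\ln j}(f)\qquad(1\le j\le n).
\]
Define $A_\sigma=T_n(1+2\sigma\rho)-1$. This is a polynomial of degree $n$ in $X$ that vanishes at $f=0$, so it has the required form. By the Chebyshev recurrence, its nonconstant coefficients have absolute sum at most $15^n$. If $\sigma f\le0$, the argument of $T_n$ lies in $[-1,1]$, which gives property 1. Otherwise
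\[
T_n(1+2|\rho|)=\cosh\big(2n\operatorname{arsinh}\sqrt{|\rho|}\big),
\]
which gives \eqref{eq:cosh}.

\emph{Logistic noise.} Here $p_t(f)=1/(1+e^{t-f})$ and $\rho(f)=\tanh(f/2)$. We use a Chebyshev rational function with prescribed poles (see \cite{BEZ}). Let $\alpha_j=2+j/n$, $\omega=1-e^{-f}$ and $v=\sqrt\omega$. Define
\[
\Phi=\prod_{j=1}^n\frac{\alpha_j+v}{\alpha_j-v},\qquad A_1(f)=\frac{\Phi+\Phi^{-1}}2-1 .
\]
If $f\le0$, then $v$ is imaginary and $|\Phi|=1$, which gives property 1. If $f\ge0$, then $\ln\Phi\ge2nv/3$ and $v^2\ge\tanh(f/2)$, which gives \eqref{eq:cosh}.

To check the form of $A_1$, write
\[
1+A_1=\frac{\prod_j(\alpha_j+v)^2+\prod_j(\alpha_j-v)^2}{2\prod_j(\alpha_j^2-\omega)} .
\]
The numerator is even in $v$, so it is a polynomial of degree $n$ in $\omega$. By partial fractions, $A_1$ is a constant plus $\sum_jr_j/(\alpha_j^2-\omega)$, where
\[
r_j=2\alpha_j^2\prod_{i\ne j}\frac{\alpha_i+\alpha_j}{\alpha_i-\alpha_j}.
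\]
These coefficients satisfy
\[
|r_j|\le\frac{18(6n)^{n-1}}{(j-1)!\,(n-j)!}\le18(12e)^n .
\]
With $t_j=-\ln(\alpha_j^2-1)\in[-3,3]$, we have $1/(\alpha_j^2-\omega)=p_{t_j}(f)/(\alpha_j^2-1)$. Since $A_1(0)=0$, the function $A_1$ has the required form. Finally, set $A_{-1}(f)=A_1(-f)$ and use $p_t(-f)=1-p_{-t}(f)$.
\end{proof}

\begin{lemma}\label{lem:general}
If $\varphi$ satisfies Assumption~\ref{as:noise} and its Fourier transform has no real zero, then for every $\eps>0$ there is a witness whose parameters depend only on $\varphi$ and $\eps$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the linear span of the functions $f\mapsto\varphi(t-f)$, $t\in\R$. Wiener's theorem \cite{Rudin} states that the translates of an integrable function span a dense subspace of $L^1$ when its Fourier transform has no real zero.

We first show that $\mathcal V$ approximates every continuous, compactly supported $F$ in the norm $\|\cdot\|_*=\|\cdot\|_1+\|\cdot\|_\infty$. Choose a smooth, compactly supported mollifier $\chi$ with $\|F*\chi-F\|_*$ small. Then choose $V\in\mathcal V$ so close to $F$ in $L^1$ that
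\[
\|(V-F)*\chi\|_*\le\|V-F\|_1\|\chi\|_*
\]
is small. Translation of $V$ is continuous in $\|\cdot\|_*$. So $V*\chi$ is a limit in this norm of Riemann sums, each of which lies in $\mathcal V$.

Choose $f_0>0$ with $|\rho(\pm f_0)|\le\eps/12$. Let $Y_\sigma\ge0$ be a $C^1$ function that equals $0$ for $\sigma f\le0$ and $12/\eps$ for $\sigma f\ge f_0$. It has property 2. Approximate $Y_\sigma'$ in $\|\cdot\|_*$ by an element of $\mathcal V$, and integrate from $0$. By \eqref{eq:slope}, this yields a finite combination $\widetilde Y_\sigma$ of the functions $p_t-p_t(0)$ with $|\widetilde Y_\sigma-Y_\sigma|\le|\rho|/2$.

Set $A_\sigma=\widetilde Y_\sigma+\sigma\rho/2$. It has the required form because $\rho/2=p_0-p_0(0)$. It lies in $[-1,0]$ when $\sigma f\le0$, and it is at least $Y_\sigma$ when $\sigma f\ge0$.
\end{proof}

\begin{lemma}\label{lem:grid}
Let $R\ge1$, $t_1,\dots,t_J\in[-R,R]$ and $\zeta,\tau\in(0,1]$. Set $\kappa=\zeta\kappa_0/(2R)$, where
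\begin{itemize}
\item $\kappa_0=e^{-2R-1}$ for logistic or Gumbel-Max noise of unit scale;
\item $\kappa_0=c\,(\tau/2R)^{1/J}$ for regular noise, with $c\le1$ from \eqref{eq:tail} for $D=2R+1$ and $r=1+1/J$.
\end{itemize}
For every item distribution there are a base $u_0$, offsets $o_j\in\mathcal G$ and thresholds $\tilde t_j\in[t_j,t_j+\zeta]$ that satisfy \eqref{eq:quant}.
\end{lemma}

\begin{proof}
The density of $s$ is $G'(t)=\E\varphi(t-f)$. We claim that
\begin{equation}\label{eq:density}
G'(t')\ge\kappa_0\Big(G'(t)-\frac\tau{2R}\Big)\quad(-R\le t\le t'\le R+1).
\end{equation}
In the first case this follows from $(\ln\varphi)'\ge-1$. In the second, \eqref{eq:tail} and Jensen's inequality give $G'(t')\ge c\,G'(t)^{1+1/J}$. This implies \eqref{eq:density} when $G'(t)\ge\tau/2R$, and otherwise the claim is trivial.

Let $m_j=G(t_j)-G(-R)$. Integrating \eqref{eq:density} over $t\in[-R,t_j]$ and $t'\in[t_j,t_j+\zeta]$ gives
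\[
G(t_j+\zeta)-G(t_j)\ge\kappa(m_j-\tau).
\]
Choose $u_0$ within $\tau$ of $G(-R)$. If $m_j\le2\tau$, take $o_j=0$ and $\tilde t_j=t_j$. Otherwise the last increment is at least $\kappa m_j/2$, and $\mathcal G$ has a point $o_j\in[m_j,(1+\kappa/2)m_j]$. By continuity, $G(\tilde t_j)-G(-R)=o_j$ for some $\tilde t_j\in[t_j,t_j+\zeta]$. In both cases $|u_0+o_j-G(\tilde t_j)|\le3\tau$, and truncation at $1$ does not increase this error.
\end{proof}

\begin{lemma}\label{lem:fit}
Let Assumption~\ref{as:items} hold. Let $W_{\pm1}\in[-1,1]$ be functions of the item with $W_{y^*}\ge0\ge W_{-y^*}$ almost surely. Suppose that each requested value of $\E[\psi(x)]$ or $\E[W_\sigma\psi(x)]$, with $|\psi|\le1$, is returned within $\tau_0=c_0\xi^2/d^3$, where $c_0>0$ is a small absolute constant. Then Algorithm~\ref{alg:fit} does not abort, and its output satisfies $\E[W_{-h(x)}]\le3\xi$.
\end{lemma}

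\begin{proof}
Consider one pass of the outer loop. We have $\P[x\in U]\ge\xi/2$, so scalar conditional expectations are estimated within $O(\tau_0/\xi)$. For small $c_0$, this gives
\[
\|\widehat M-M\|\le\frac\lambda{40d},\qquad\|\widehat g-g\|\le\frac{\xi m}{16},
\]
and an error of at most $\xi m/8$ in line~\ref{line:test}.

\emph{Some rescaling is useful.} Let $\vartheta=H^{-T}\theta/\|H^{-T}\theta\|$. Then $\sign(\vartheta^Tz)=y^*$. The potential
\[
\Psi(H)=\E_U\ln|\vartheta^Tz|=\E_U\ln\frac{|\theta^Tx|}{\|Hx\|\,\|H^{-T}\theta\|}
\]
is at most zero, and $\Psi(I)\ge-L$. An update of $H$ multiplies $\|Hx\|^2$ by $1+3\|\Pi z\|^2$, and it multiplies $\|H^{-T}\theta\|^2$ by $1-\frac34\|\Pi\vartheta\|^2$. Moreover,
\[
\E_U\|\Pi z\|^2=\operatorname{tr}(\Pi M)\le2d\lambda=0.1 .
\]
If $\|\Pi\vartheta\|^2\ge3/4$, the update therefore raises $\Psi$ by at least $\frac12\ln\frac{16}7-0.15>\frac14$. This cannot happen $\lceil4L\rceil+1$ times in a row.

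So at some iteration $\|(I-\Pi)\vartheta\|^2>1/4$. At that iteration, one of the vectors $e$ tried by the algorithm has $e^T\vartheta\ge1/(2\sqrt d)$, that is, $\vartheta\in K_e$. Fix this $H$ and $e$. All eigenvalues of $\widehat M$ are at least $-\lambda/(40d)$. Hence every $w\in K_e$ satisfies
\begin{equation}\label{eq:spread}
\E_U|w^Tz|\ge w^TMw\ge\frac\lambda{4d}-\frac{2\lambda}{40d}=m .
\end{equation}

\emph{Some iterate is useful.} For every $w$,
\[
\vartheta^Tg(w)=\E_U\big[W_{-\sigma_w}\,\sigma_wy^*\,|\vartheta^Tz|\big]\le0 .
\]
Indeed, $W_{-\sigma_w}\sigma_wy^*$ equals $W_{-y^*}$ if $\sigma_w=y^*$, and equals $-W_{y^*}$ otherwise. Let $w_1,\dots,w_T$ be the points at which steps are taken. Projection onto $K_e$ does not increase the distance to $\vartheta$. Expanding $\|w_{i+1}-\vartheta\|^2$ and summing, with $\|w_i-\vartheta\|\le2$ and $\|\widehat g\|\le2$, gives
\[
\sum_{i=1}^T(w_i-\vartheta)^T\widehat g(w_i)\le4\sqrt T .
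\]
No convexity of a loss is needed here. It follows that some iterate $w$ satisfies
\[
\E_U\big[\ell_w|w^Tz|\big]=w^Tg(w)\le\frac4{\sqrt T}+\frac{\xi m}8\le\frac{\xi m}4 .
\]
By \eqref{eq:spread}, $\E_U[(\ell_w-\xi)|w^Tz|]\le-3\xi m/4$.

\emph{Some region is accepted.} The number $|w^Tz|$ is within $1/N_0$ of $N_0^{-1}\sum_{i=1}^{N_0}\one\{|w^Tz|\ge i/N_0\}$. Since $|\ell_w-\xi|\le2$, some $t=i/N_0$ satisfies
\[
\E_U\big[(\ell_w-\xi)\one\{|w^Tz|\ge t\}\big]\le-\xi m/2 .
\]
So line~\ref{line:test} succeeds. Whichever region $U'$ it accepts, the true value of the tested expectation is at most $-\xi m/4$. This implies
\[
\P[x\in U']\ge\frac{\xi^2m}{16},\qquad\E[\ell_w\one\{x\in U'\}]\le\xi\,\P[x\in U'] .
\]
The accepted regions are disjoint. There are thus at most $16/(\xi^2m)$ passes, and together they contribute at most $\xi$ to $\E[W_{-h(x)}]$. The final set $U$ has probability at most $2\xi$ and contributes at most $2\xi$.
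\end{proof}

\end{document}
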